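\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{ON THE BEST POSSIBLE CONDITIONING OF QUASI-NEWTON MATRICES THAT
REPRODUCE CONJUGATE GRADIENTS ON A QUADRATIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact linesearch quasi-Newton methods with symmetric matrices,
started from the identity, that reproduce the conjugate gradient iterates on a
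strictly convex quadratic. Forsgren and Odland showed that rank-one updates can
do this while keeping the matrices positive definite. For every problem and
iteration $k$, we find the least condition number $K_k$ that such updates can
reach. One fixed choice of their parameter always achieves at most $K_k+1$. If
indefinite matrices are allowed, a choice that depends on $K_k$ achieves at most
$1+\sqrt{K_k}$.

Suppose that each conjugate gradient direction makes an angle of sine at most
$q<1$ with the negative gradient, and let $\chi=(1+q)/(1-q)$. Rank-two updates can
then keep the matrices positive definite with condition number at most $\chi$.
We show that the worst-case value of $K_k$ is exactly $\chi^2$. More generally,
we obtain in closed form the worst-case optimal condition number at a prescribed
iteration for positive definite matrices whose updates are formed from the $m+1$
latest gradients. The formula changes at a threshold, which is asymptotically
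$m=\sqrt{\chi/2}$.
\end{abstract}

\section{Introduction}

Let $H$ be a symmetric positive definite matrix, and consider the problem
\begin{equation}\label{qp}\tag{QP}
\minimize_{x\in\mathbb{R}^n}\quad \tfrac12x^THx+c^Tx .
\end{equation}
At an iterate $x_k$ with gradient $g_k=Hx_k+c$, a quasi-Newton method (QN)
searches along the solution $p_k$ of $B_kp_k=-g_k$. With exact linesearch and
$B_0=I$, many choices of the symmetric matrices $B_k$ lead to the iterates of the
method of conjugate gradients (CG). We ask how small the condition number
$\cond(B_k)=\norm{B_k}\norm{B_k^{-1}}$ can be made by such a choice. Norms are
Euclidean throughout.

The available choices are well understood; see Huang \cite{Huang}, Kolda, O'Leary
and Nazareth \cite{KON}, and Forsgren and Odland \cite{FO}. In
\cite[Section~4.1]{FO}, the symmetric rank-one updates that reproduce CG are shown
to be those of the form
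\begin{equation}\label{eqn-FO}
B_k=B_{k-1}-\frac{(\gamma_kg_k-g_{k-1})(\gamma_kg_k-g_{k-1})^T}
{(\gamma_k-1)\,p_{k-1}^Tg_{k-1}} .
\end{equation}
The update preserves positive definiteness precisely when $\gamma_k>1$ or
$\hat\gamma_k<\gamma_k<0$, where $\hat\gamma_k=p_{k-1}^Tg_{k-1}/g_k^Tg_k$. Rank one
and positive definiteness are therefore compatible. Our purpose is to find how
far this qualitative result can be strengthened to a bound on $\cond(B_k)$.

For every problem, we identify the least value $K_k$ of $\cond(B_k)$ over all
positive definite sequences \eqref{eqn-FO}. It is determined by the angle between
the spans of the even-numbered and the odd-numbered search directions. The
midpoint $\gamma_k=\hat\gamma_k/2$ uses no advance information and gives
$\cond(B_k)\le K_k+1$ at every iteration. In contrast, indefinite members of the
same family, chosen with knowledge of $K_k$, give $\cond(B_k)\le1+\sqrt{K_k}$.

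To state worst-case results, assume that the angles between the CG directions and
the negative gradients have sine at most $q<1$, and put $\chi=(1+q)/(1-q)$. The
following table gives the supremum, over all dimensions, problems and iterations,
of the best attainable $\cond(B_k)$.
\begin{center}
\begin{tabular}{lll}
\hline
Updates & Matrices & Worst case\\
\hline
rank at most two & positive definite & $\chi$ (known, see Lemma~\ref{lem-bench})\\
rank one & positive definite & $\chi^2$\\
rank one & nonsingular & between $\chi/2$ and $\chi+1$\\
\hline
\end{tabular}
\end{center}
The value $\chi^2$ is the case $m=1$ of our main result,
Proposition~\ref{prop-main}. There the matrices are positive definite and may be
rescaled at each iteration. The update may have any rank, but its range must lie
in the span of the $m+1$ latest gradients. The worst case is then exactly
$\Gamma_m(q)=(1+\bar\mu)/(1-\bar\mu)$, where
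\begin{equation}\label{eqn-mubar}
\bar\mu=
\begin{cases}
\dfrac{2q^m}{1+q^{2m}} & \text{if } q^{2m}+q^{-2m}\le2q^{-2},\\[3mm]
\dfrac{q(1-q^{2m})}{\sqrt{(1-q^{2m-2})(1-q^{2m+2})}} & \text{otherwise.}
\end{cases}
\end{equation}
It follows that on the order of $\sqrt\chi$ recent gradients are necessary and
sufficient to come within a constant factor of $\chi$ in the worst case.

Optimally conditioned updates have been studied by Davidon \cite{Davidon} and
Oren and Spedicato \cite{OrenSpedicato}, and in the rank-one case by Wolkowicz
\cite{Wolkowicz} and Osborne and Sun \cite{OsborneSun}. These works optimize a
single update relative to the preceding matrix, whereas we optimize the
accumulated matrix over all earlier choices. The closest structural results are
those of Ek and Forsgren \cite{EF}. They describe the updates formed from
$g_{k-1}$ and $g_k$ that reproduce CG, identify them with the symmetric Huang
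class, and express $B_k$ by a tridiagonal matrix in the basis of gradients. Given
that representation, our lower bound $K_k$ can be viewed as an instance of the
theorem of Forsythe and Straus \cite{FS} on optimal diagonal scaling. To our
knowledge, the upper bounds for \eqref{eqn-FO} and the exact worst case
\eqref{eqn-mubar} are new.

Section~\ref{sec-background} fixes notation and recalls what can be achieved when
the update is unrestricted. Section~\ref{sec-necessary} derives the conditions
on which the lower bounds rest. Section~\ref{sec-update} treats rank-one updates
and then general $m$. Preconditioning is discussed in Section~\ref{sec-precond},
and Section~\ref{sec-conclusion} concludes.

\section{Background}\label{sec-background}

The method of conjugate gradients \cite{HS} performs exact linesearches along
\[
p_0^{CG}=-g_0,\qquad
p_k^{CG}=-g_k+\frac{\norm{g_k}^2}{\norm{g_{k-1}}^2}\,p_{k-1}^{CG}.
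\]
It stops at the first $r\le n$ with $g_r=0$. The gradients $g_0,\dots,g_{r-1}$ are
mutually orthogonal, and the directions are conjugate with respect to $H$. For
$0\le k<r$, let
\[
\G_k=\spn\{g_0,\dots,g_k\},\qquad
u_k=\frac{p_k^{CG}}{\norm{g_k}^2}=-\sum_{i=0}^k\frac{g_i}{\norm{g_i}^2},\qquad
t_k=\sum_{i=0}^k\frac1{\norm{g_i}^2},
\]
and let $u_{-1}=0$ and $t_{-1}=0$. Then $u_0,\dots,u_k$ is a basis of $\G_k$, and
\begin{equation}\label{eqn-basic}
g_i^Tu_j=-1,\qquad u_i^Tu_j=t_i,\qquad u_j-u_i\perp\G_i
\qquad(0\le i\le j<r).
\end{equation}
For $k\ge1$, the sine of the angle between $p_k^{CG}$ and $-g_k$ is
\[
\sigma_k=\sqrt{t_{k-1}/t_k}.
\]
This is also the cosine of the angle between $u_{k-1}$ and $u_k$. From now on,
$k$ denotes an iteration with $1\le k<r$.

\begin{definition}[Admissible sequence]\label{def-adm}
A sequence of symmetric nonsingular matrices $B_0,\dots,B_k$ is \emph{admissible}
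if $B_0=I$ and $B_ju_j$ is a multiple of $g_j$ for each $j$. An admissible sequence
is \emph{positive definite} if all its matrices are, and it is a \emph{rank-one
sequence} if every $B_j-B_{j-1}$ has rank one. It has \emph{width} $m$, for an
integer $m\ge1$, if
\[
B_j=\alpha_jB_{j-1}+U_j,\qquad
\mathcal R(U_j)\subseteq\spn\{g_i:\max(0,j-m)\le i\le j\},\qquad j=1,\dots,k,
\]
for some nonzero scalars $\alpha_j$, where $\mathcal R$ denotes the range.
\end{definition}

Admissibility says that QN generates $p_j=\delta_jp_j^{CG}$ with $\delta_j\ne0$, and
hence the iterates of CG. By \cite[Section~4.1]{FO}, a rank-one sequence is
determined by the numbers $\delta_j$, and is given by \eqref{eqn-FO} with
$\gamma_j=\hat\gamma_j(1-1/\delta_j)$. The Broyden family, the symmetric Huang class
and their self-scaling versions have width one; compare \cite{EF}. Our lower
bounds allow arbitrary $\alpha_j$, while our constructions use $\alpha_j=1$.

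We will use the following form of Wielandt's inequality.

\begin{lemma}\label{lem-wielandt}
Let $B\succ0$, and let $v$ and $w$ be unit vectors with $v^TBw=0$ and
$v^Tw=\mu\ge0$. Then $\cond(B)\ge(1+\mu)/(1-\mu)$.
\end{lemma}

\begin{proof}
The quadratic form of $B$ has the same value at $v+w$ and at $v-w$, while
$\norm{v\pm w}^2=2(1\pm\mu)$.
\end{proof}

Our benchmark is the next lemma. It is the known solution of the one-step
problem, see \cite{Wolkowicz} and \cite[Remark~3.5]{UV}, written in our notation.

\begin{lemma}\label{lem-bench}
The least condition number of a matrix $B\succ0$ for which $Bu_k$ is a multiple of
$g_k$ is $(1+\sigma_k)/(1-\sigma_k)$. There is a positive definite admissible
sequence, with updates of rank at most two, that attains this value at every
iteration.
\end{lemma}

\begin{proof}
Let $v=u_{k-1}/\norm{u_{k-1}}$ and $w=u_k/\norm{u_k}$. Since $v^Tg_k=0$, the lower
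bound follows from Lemma~\ref{lem-wielandt}. Now let
\[
B_k=I-\frac{\sigma_k}{(1+\sigma_k)^2}(v+w)(v+w)^T.
\]
Its eigenvalues are $1$ and $(1-\sigma_k)/(1+\sigma_k)$. The vector $B_kw$ lies in
$\spn\{v,w\}$ and is orthogonal to $v$, so it is a multiple of $g_k$. Consecutive
matrices of this form differ by rank at most two.
\end{proof}

Note that these updates involve search directions, which have components along
all earlier gradients. Thus width measures how far back in the gradient sequence
an update reaches. It is not a measure of storage.

One family of problems will give all our worst-case lower bounds.

\begin{example}\label{ex-model}
Let $0<q<1$, let $e_0,\dots,e_{n-1}$ be the coordinate vectors, and put $e_n=0$.
Define $L$ by $Le_j=e_j-qe_{j+1}$, and take
\[
H=LL^T,\qquad c=-e_0,\qquad x_0=0 .
\]
Then $g_j=-q^je_j$. Indeed, if this holds up to $j$, then
$u_j=\sum_{i\le j}q^{-i}e_i$ and $Hu_j=q^{-j}(e_j-qe_{j+1})$, and the condition
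$g_{j+1}^Tu_j=0$ gives $g_{j+1}=-q^{j+1}e_{j+1}$. Hence $r=n$ and
$t_j=1+t_{j-1}/q^2$, so that $\sigma_j<q$, with $\sigma_j\to q$ as $j\to\infty$. The
singular values of $L$ lie in $[1-q,1+q]$, so $\cond(H)\le\chi^2$.
\end{example}

\section{Necessary conditions on the quasi-Newton matrix}\label{sec-necessary}

Admissibility at iteration $k$ asks only that $u_k$ be mapped to a multiple of
$g_k$. We now show that a restriction on the width forces many of the earlier
directions to be conjugate with respect to $B_k$.

\begin{lemma}\label{lem-conj}
Let $B_0,\dots,B_k$ be admissible and of width $m$. Then $B_k$ acts as a multiple of
the identity on $\G_k^\perp$, and $B_k\G_i\subseteq\G_{i+m}$ if $i+m\le k$. In
addition, for $0\le i<j\le k$,
\begin{equation}\label{eqn-conj}
u_i^TB_ku_j=0\qquad\text{if } j=k \text{ or } j-i\ge m .
\end{equation}
Finally, every rank-one sequence has width one.
\end{lemma}

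\begin{proof}
The matrix $B_k$ is a linear combination of $I,U_1,\dots,U_k$. Each $U_j$ is
symmetric, so it vanishes on $\G_j^\perp$ and on $g_i$ for $i<j-m$. This gives the
first two claims. For $j=k$, \eqref{eqn-conj} follows from $g_k\perp u_i$. If
$j-i\ge m$, then $B_ku_i\in\G_j$, and \eqref{eqn-basic} gives
$u_j^TB_ku_i=u_k^TB_ku_i=0$.

Consider a rank-one sequence, and assume inductively that $B_0,\dots,B_{j-1}$ has
width one. Then $B_{j-1}g_j$ is a multiple of $g_j$, and $B_{j-1}u_{j-1}$ is a nonzero
multiple of $g_{j-1}$. Therefore
\[
(B_j-B_{j-1})u_j=B_ju_j-B_{j-1}u_{j-1}+B_{j-1}g_j/\norm{g_j}^2
\]
is a nonzero vector in $\spn\{g_{j-1},g_j\}$. It spans the range of the rank-one
matrix $B_j-B_{j-1}$, which completes the induction.
\end{proof}

Given a set of directions that are mutually conjugate with respect to $B_k$, we
will divide it into two alternating groups and apply Lemma~\ref{lem-wielandt} to
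their spans. The angle between these spans can be computed from the gradient
norms.

\begin{lemma}\label{lem-jacobi}
Let $0\le i_0<\dots<i_d<r$ with $d\ge1$, and put $i_{-1}=-1$. Let $E$ and $O$ be the
spans of the $u_{i_l}$ with $l$ even and $l$ odd, respectively, with orthogonal
projectors $P^E$ and $P^O$. Let $\mu$ be the maximum of $v^Tw$ over unit vectors
$v\in E$ and $w\in O$. Then the extreme eigenvalues of $P^E+P^O-I$ on $E+O$ are
$\pm\mu$. Moreover, $\mu$ is the norm of the symmetric tridiagonal matrix of order
$d+1$ with zero diagonal and off-diagonal entries
\begin{equation}\label{eqn-offdiag}
\sqrt{b_{l-1}(1-b_l)},\qquad l=1,\dots,d,
\end{equation}
where $\Delta_l=t_{i_l}-t_{i_{l-1}}$, $b_l=\Delta_l/(\Delta_l+\Delta_{l+1})$ for $l<d$,
and $b_d=0$.
\end{lemma}

\begin{proof}
Let the columns of $X$ and $Y$ be orthonormal bases of $E$ and $O$. On $E+O$, the
matrix $P^E+P^O=XX^T+YY^T$ has the same eigenvalues as
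\[
\begin{pmatrix}I&X^TY\\Y^TX&I\end{pmatrix}.
\]
Since $\norm{X^TY}=\mu$, the first claim follows.

By \eqref{eqn-basic}, the vectors $f_l=(u_{i_l}-u_{i_{l-1}})/\sqrt{\Delta_l}$ form an
orthonormal basis of $E+O$. Put
\[
z_l=\sqrt{1-b_l}\,f_l-\sqrt{b_l}\,f_{l+1}\quad(l<d),\qquad z_d=f_d .
\]
Since $u_{i_j}=\sum_{l\le j}\sqrt{\Delta_l}f_l$, we have $z_l^Tu_{i_j}=0$ for $j\ne l$.
Thus the $z_l$ with even $l$ form an orthonormal basis of the orthogonal complement
of $O$ in $E+O$, and those with odd $l$ do the same for $E$. Consequently,
\begin{equation}\label{eqn-T}
\sum_{l=0}^dz_lz_l^T=2I-P^E-P^O\qquad\text{on } E+O .
\end{equation}
On $E+O$, the left-hand side has the same eigenvalues as the Gram matrix of the
$z_l$, which is the identity minus the stated tridiagonal matrix.
\end{proof}

We also need a bound that applies to indefinite matrices. It uses the polynomial
argument of Demko, Moss and Smith \cite{DMS} for inverses of band matrices.

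\begin{lemma}\label{lem-cheb}
Let $B_0,\dots,B_k$ be admissible and of width one, and let $\kappa=\cond(B_k)$ and
$k\ge2$. Then
\[
\sqrt{t_0/t_k}\le2\left(\frac{\kappa-1}{\kappa+1}\right)^{\lfloor k/2\rfloor}.
\]
\end{lemma}

\begin{proof}
For $1\le l\le k$, Lemma~\ref{lem-conj} gives $B_k^{l-1}g_0\in\G_{k-1}$, so that
$g_0^TB_k^lu_k=0$. For a polynomial $\pi$ of degree at most $\lfloor k/2\rfloor$
with $\pi(0)=1$, we obtain
\[
1=|g_0^Tu_k|=|g_0^T\pi(B_k^2)u_k|\le\norm{\pi(B_k^2)}\sqrt{t_k/t_0}.
\]
The matrix $B_k^2$ is positive definite with condition number $\kappa^2$. The usual
shifted Chebyshev polynomial therefore satisfies
$\norm{\pi(B_k^2)}\le2((\kappa-1)/(\kappa+1))^{\lfloor k/2\rfloor}$.
\end{proof}

\section{Results on the conditioning of updated matrices}\label{sec-update}

\subsection{Results on rank-one updates}

For $0\le j<r$, let $P_j^E$ and $P_j^O$ be the orthogonal projectors onto the spans of
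the even-numbered and the odd-numbered vectors among $u_0,\dots,u_j$. For $j\ge1$,
let $\mu_j$ be the number $\mu$ of Lemma~\ref{lem-jacobi} for the indices
$0,1,\dots,j$, and let $\mu_0=0$. Define
\[
K_j=\frac{1+\mu_j}{1-\mu_j}.
\]
The numbers $K_j$ are nondecreasing and depend only on the gradient norms. Since
the directions are conjugate with respect to $H$, Lemma~\ref{lem-wielandt} gives
$K_j\le\cond(H)$.

\begin{proposition}\label{prop-opt}
Every positive definite admissible sequence $B_0,\dots,B_k$ of width one satisfies
$\cond(B_k)\ge K_k$. Conversely, there is a positive definite rank-one sequence
with $\cond(B_j)\le K_k$ for $j=0,\dots,k$.
\end{proposition}

\begin{proof}
For width one, \eqref{eqn-conj} shows that $u_0,\dots,u_k$ are mutually conjugate
with respect to $B_k$. The lower bound follows from Lemma~\ref{lem-wielandt}.

For the converse, let $T$ be the operator \eqref{eqn-T} on $\G_k$ for the indices
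$0,\dots,k$. In the basis $f_l=-g_l/\norm{g_l}$, it is tridiagonal with nonzero
off-diagonal entries. Its extreme eigenvalues are $1\pm\mu_k$, and $Tu_k$ is a
multiple of $z_k=f_k$. Let $B_k$ equal $T/(1+\mu_k)$ on $\G_k$ and the identity on
$\G_k^\perp$, so that $K_k^{-1}I\preceq B_k\preceq I$.

On $\G_k$, the tridiagonal matrix $I-B_k$ is positive semidefinite and singular.
As its off-diagonal entries are nonzero, a null vector with zero last component
must vanish. Its leading block of order $k$ is therefore positive definite.
Cholesky factorization, in which the last pivot is zero, gives
\[
I-B_k=\sum_{l=1}^kv_lv_l^T,\qquad 0\ne v_l\in\spn\{g_{l-1},g_l\}.
\]
Put $B_j=I-\sum_{l=1}^jv_lv_l^T$. Then $B_0=I$ and $B_k\preceq B_j\preceq I$, so only
admissibility remains to be checked. For $i<j$, we have $B_jg_i=B_kg_i\in\G_j$, and
\eqref{eqn-basic} gives
\[
g_i^TB_ju_j=(B_kg_i)^Tu_j=(B_kg_i)^Tu_k=0 .
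\]
Since $B_ju_j\in\G_j$, it is a multiple of $g_j$.
\end{proof}

Note that the extra parameters of the symmetric Huang class, and rescaling, give
no improvement over rank one. The optimal sequence above depends on the gradient
norms up to iteration $k$, which are not known when $B_1$ is formed. The first part
of the next proposition shows that this advance knowledge is worth at most one
unit of condition number. The second part shows what is gained by giving up
positive definiteness.

\begin{proposition}\label{prop-rules}
\leavevmode
\begin{enumerate}
\item[(a)] The choice $\delta_j=2$, that is, $\gamma_j=\hat\gamma_j/2$ in
\eqref{eqn-FO}, for $j\ge1$ defines a positive definite rank-one sequence with
\[
\cond(B_j)\le K_j+1,\qquad j=0,\dots,r-1 .
\]
\item[(b)] Let $K\ge K_k$. The choice $\delta_j=-1/\sqrt K$ for odd $j$ and
$\delta_j=1/(1+\sqrt K)$ for even $j\ge2$ defines a rank-one sequence with
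\[
\cond(B_j)\le1+\sqrt K,\qquad j=0,\dots,k .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a=1/2$ in case (a) and $a=1+\sqrt K$ in case (b). For $j$ in the stated range,
define
\[
W_j=I-aP_j^O-(1-a)P_j^E .
\]
This matrix is the identity on $\G_j^\perp$. In case (a), Lemma~\ref{lem-jacobi}
gives $W_j\succeq\frac12(1-\mu_j)I=(K_j+1)^{-1}I$. In case (b), we use the
following identity, valid for any two projectors:
\[
W_j^2-W_j=a(a-1)(P_j^E-P_j^O)^2=a(a-1)\bigl(I-(P_j^E+P_j^O-I)^2\bigr).
\]
It shows that each eigenvalue $\lambda$ of $W_j$ on $\G_j$ satisfies
\[
\lambda^2-\lambda\ge a(a-1)(1-\mu_j^2)\ge(K+1)\frac{4K}{(K+1)^2}\ge2,
\]
so that $\lambda\le-1$ or $\lambda\ge2$. Thus $W_j$ is nonsingular in both cases, and
\begin{equation}\label{eqn-Winv}
W_j^{-1}\preceq(K_j+1)I\ \text{ in case (a)},\qquad
W_j^{-1}\succeq-I\ \text{ in case (b)}.
\end{equation}

One of the two projectors fixes $u_j$. The other has its range in $\G_{j-1}$ and maps
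$u_j$ to $u_{j-1}$. Hence
\[
W_ju_j=a_j(u_j-u_{j-1})=-a_jg_j/\norm{g_j}^2,
\]
where $a_j=a$ for even $j$ and $a_j=1-a$ for odd $j$. Also, $W_j-W_{j-1}$ has rank one,
since exactly one of the two subspaces grows, by one dimension. To obtain the
correct initial matrix, let $e=g_0/\norm{g_0}$ and
\[
N_j=W_j^{-1}+(1-1/a)ee^T .
\]
Then $N_0=I$. For $j\ge1$, we have $-N_jg_j=p_j^{CG}/a_j$, the matrix $N_j-N_{j-1}$ has
rank one, and
\begin{equation}\label{eqn-sign}
g_j^T(N_j-N_{j-1})g_j=(1/a_j-1)\norm{g_j}^2 .
\end{equation}
Provided that the $N_j$ are nonsingular, the matrices $B_j=N_j^{-1}$ therefore form
the rank-one sequence with $\delta_j=1/a_j$, which are the stated values.

In case (a), \eqref{eqn-sign} is positive, so $N_j\succeq N_{j-1}$. Together with
\eqref{eqn-Winv}, this gives $I\preceq N_j\preceq W_j^{-1}\preceq(K_j+1)I$, which
proves (a).

In case (b), \eqref{eqn-sign} is negative, so
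$-I\preceq W_j^{-1}\preceq N_j\preceq I$, and $\norm{N_j}\le1$. Write
$W_j=aP-(a-1)P'$ with the projectors $P=I-P_j^O$ and $P'=I-P_j^E$. Since $P'e=0$, the
Sherman--Morrison formula shows that $N_j$ is nonsingular, with
\[
B_j=a\left(P-\frac{Pee^TP}{(a-1)^{-1}+e^TPe}\right)-(a-1)P' .
\]
The matrix in parentheses lies between $0$ and $I$. Hence $\norm{B_j}\le a$, which
proves (b).
\end{proof}

The value $\delta_1=2$ is the one used for illustration in the two-dimensional
example of \cite{FO}. There $\mu_1=1/\sqrt{10}$, so $K_1\approx1.92$, and the
resulting matrix has condition number $22/9\approx2.44$. In part (b), any upper
bound on $\cond(H)$ may serve as $K$.

Note that the Broyden family admits no bound of the kind in part (a). If $H$ in
Example~\ref{ex-model} is replaced by $LDL^T$, with $D$ diagonal and positive
definite, then the gradients and $K_k$ are unchanged. However, the hereditary
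secant equations $B_ku_i=Hu_i$ for $i=0,1$ force $\cond(B_k)\ge D_{00}/D_{11}$ when
$k\ge2$ and $B_k\succ0$.

\subsection{Results on updates of general width}

We now determine the worst case for each width. Recall that
$\Gamma_m(q)=(1+\bar\mu)/(1-\bar\mu)$, with $\bar\mu$ given by \eqref{eqn-mubar}.

\begin{proposition}\label{prop-main}
Let $0<q<1$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$, there is a $k_0$ such that, on
Example~\ref{ex-model} with $n>k\ge k_0$, every positive definite admissible
sequence of width $m$ satisfies $\cond(B_k)\ge\Gamma_m(q)-\varepsilon$.
\item[(b)] For every problem and every $k$ with $\sigma_1,\dots,\sigma_k\le q$, there
is a positive definite admissible sequence of width $m$ with
$\cond(B_k)\le\Gamma_m(q)$.
\item[(c)] Under the assumptions of (b), there is a positive definite admissible
sequence $C_0,\dots,C_k$ of width $m+1$ with $\cond(C_j)\le\Gamma_m(q)$ for all $j$,
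where $C_j$ depends only on $q$, $m$ and $g_0,\dots,g_j$.
\end{enumerate}
\end{proposition}

The lower and the upper bound both come from one infinite tridiagonal matrix. Let
\[
Q=q^m,\qquad b=\frac{Q^2}{1+Q^2},\qquad
\beta=\frac{q^2(1-Q^2)}{1-q^2Q^2},
\]
so that $0<b<1/2$ and $0<\beta<1$. Let $J$ be the symmetric tridiagonal operator on
square-summable sequences $y=(y_0,y_1,\dots)$ with zero diagonal and off-diagonal
entries
\[
\epsilon_1=\sqrt\beta,\qquad\epsilon_2=\sqrt{b(1-\beta)},\qquad
\epsilon_l=\sqrt{b(1-b)}\quad(l\ge3).
\]
We compute its norm by the classical technique of chain sequences
\cite{Chihara}.

\begin{lemma}\label{lem-J}
It holds that $\norm J=\bar\mu<1$.
\end{lemma}

\begin{proof}
The condition $\beta\le2b$ is equivalent to $q^2(1+Q^4)\le2Q^2$, which is the first
case of \eqref{eqn-mubar}. In that case $\bar\mu^2=4b(1-b)$. In the second case,
\[
\beta-b=\frac{q^2-Q^2}{(1-q^2Q^2)(1+Q^2)}
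\qquad\text{gives}\qquad\bar\mu^2=\frac{\beta^2(1-b)}{\beta-b}.
\]
Thus, in both cases,
\[
\bar\mu^2=\frac{b(1-b)}{h(1-h)},\qquad\text{with }h=\min\{1/2,\,b/\beta\}.
\]
Since $b<h\le1/2$, we have $\bar\mu<1$.

Let $h_0=0$, $h_1=\beta/\bar\mu^2$, and $h_l=1-h$ for $l\ge2$. We claim that
\begin{equation}\label{eqn-chain}
\epsilon_l^2\le\bar\mu^2(1-h_{l-1})h_l,\qquad l\ge1 .
\end{equation}
For $l\ne2$, equality holds. For $l=2$, the right-hand side minus the left is
\[
(\bar\mu^2-\beta)(1-h)-b(1-\beta)=\frac{(b-\beta h)(1-b-h)}{h}\ge0 .
\]
This proves \eqref{eqn-chain} and also shows that $h_1<1$. It follows that
\begin{equation}\label{eqn-amgm}
2\epsilon_l|y_{l-1}y_l|\le\bar\mu\bigl((1-h_{l-1})y_{l-1}^2+h_ly_l^2\bigr),
\end{equation}
and summation over $l$ gives $\norm J\le\bar\mu$.

If $h=1/2$, the Rayleigh quotients of long constant vectors tend to
$2\sqrt{b(1-b)}=\bar\mu$. If $h<1/2$, then $b=\beta h$, and \eqref{eqn-chain} is an
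equality for all $l$. Define $y$ by $y_0=1$ and
$\sqrt{h_l}\,y_l=\sqrt{1-h_{l-1}}\,y_{l-1}$. This sequence is square summable,
since $y_l/y_{l-1}=\sqrt{h/(1-h)}<1$ for $l\ge3$. It gives equality in
\eqref{eqn-amgm} for all $l$, so its Rayleigh quotient is $\bar\mu$.
\end{proof}

For the upper bound, we represent vectors as step functions on $(0,t_j]$. This
allows one construction to cover all problems, however irregular the gradient
norms are.

\begin{proof}[Proof of Proposition~\ref{prop-main}]
\emph{Part (a).} Let $d=\lceil k/m\rceil\ge2$, and select the indices
\[
i_d=k,\qquad i_l=k-1-(d-1-l)m,\quad l=0,\dots,d-1 .
\]
By \eqref{eqn-conj}, the vectors $u_{i_l}$ are mutually conjugate with respect to
$B_k$. Hence Lemma~\ref{lem-wielandt} gives $\cond(B_k)\ge(1+\mu)/(1-\mu)$, with $\mu$
as in Lemma~\ref{lem-jacobi}. In Example~\ref{ex-model},
\[
\Delta_d=q^{-2k},\qquad\Delta_{d-1}=q^{-2k}(q^2+\dots+q^{2m}),\qquad
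\Delta_l=Q^2\Delta_{l+1}\quad(1\le l\le d-2).
\]
Thus $b_{d-1}=\beta$, and $b_l=b$ for $1\le l\le d-2$. If we delete the first row and
column of the matrix given by \eqref{eqn-offdiag} and reverse the order of the
rest, we obtain the leading $d\times d$ block of $J$. So $\mu$ is at least the norm
of this block, which tends to $\norm J=\bar\mu$ as $k\to\infty$.

\medskip\noindent
\emph{Construction of $C_j$.} Now consider any problem with $t_{i-1}\le q^2t_i$ for
$i=1,\dots,k$. Fix $j$ with $1\le j\le k$, and write $t=t_j$. Identify $v\in\G_j$ with
the step function
\[
v(\xi)=-g_i^Tv\qquad\text{for } t_{i-1}<\xi\le t_i,\quad i=0,\dots,j .
\]
Then $\int_0^tv(\xi)^2d\xi=\norm v^2$. The vector $u_j$ corresponds to the constant
function $1$, and $g_i$ to a function supported on $(t_{i-1},t_i]$. Every $v$ is
constant on $(q^2t,t]$. With $S=(q^2Q^2t,q^2t]$, define
\begin{align}\label{eqn-form}
\Phi_j(v,w)={}&(1-q^2)\,t\,v(t)w(t)
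+(1-\beta)\int_S\bigl(v(\xi)-v(t)\bigr)\bigl(w(\xi)-w(t)\bigr)\,d\xi\nonumber\\
&+b\int_0^{q^2t}\bigl(v(\xi)-v(Q^2\xi)\bigr)\bigl(w(\xi)-w(Q^2\xi)\bigr)\,d\xi .
\end{align}
Let $C_j$ be the symmetric matrix that equals the identity on $\G_j^\perp$ and
satisfies $v^TC_jw=\Phi_j(v,w)$ on $\G_j$. Let $C_0=I$. Since
$\Phi_j(u_j,w)=-(1-q^2)t\,g_j^Tw$, the vector $C_ju_j$ is a multiple of $g_j$.

\medskip\noindent
\emph{Eigenvalues of $C_j$.} Define a bounded operator $Z$ on square-summable
sequences by
\[
(Zy)_0=y_0,\qquad(Zy)_1=\sqrt{1-\beta}\,y_1-\sqrt\beta\,y_0,\qquad
(Zy)_{l+1}=\sqrt{1-b}\,y_{l+1}-\sqrt b\,y_l\quad(l\ge1).
\]
Then $ZZ^T=I-J$, which is invertible by Lemma~\ref{lem-J}, so $Z$ is surjective. It
is also injective, being lower triangular with nonzero diagonal. Hence $Z^TZ$ is
similar to $I-J$, and
\begin{equation}\label{eqn-Z}
(1-\bar\mu)\norm y^2\le\norm{Zy}^2\le(1+\bar\mu)\norm y^2 .
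\end{equation}
For $v\in\G_j$ and $\xi\in S$, define the square-summable sequence $y(\xi)$ by
\[
y_0(\xi)=\sqrt{(1-\beta)/\beta}\;v(t),\qquad
y_l(\xi)=Q^{l-1}v(Q^{2l-2}\xi)\quad(l\ge1).
\]
The length of $S$ times $(1-\beta)/\beta$ equals $(1-q^2)t$, and the intervals
$Q^{2l-2}S$, $l\ge1$, partition $(0,q^2t]$. Using also $Q\sqrt{1-b}=\sqrt b$, we obtain
by changes of variable
\[
\int_S\norm{y(\xi)}^2d\xi=\norm v^2,\qquad
\int_S\norm{Zy(\xi)}^2d\xi=\Phi_j(v,v).
\]
In the second identity, components $0$ and $1$ of $Zy$ give the first two terms of
\eqref{eqn-form}, and the remaining components give the third. By \eqref{eqn-Z},
all eigenvalues of $C_j$ lie in $[1-\bar\mu,1+\bar\mu]$. Thus $C_0,\dots,C_k$ is
admissible and positive definite, with $\cond(C_j)\le\Gamma_m(q)$.

\medskip\noindent
\emph{Band structure of $C_j$.} Let $i+m<l\le j$, so that
$t_i\le Q^2t_{l-1}\le q^2Q^2t_j$. Take $v=g_i$ and $w=g_l$ in \eqref{eqn-form}. The
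first two terms vanish, since $v(\xi)=0$ for $\xi>t_i$. In the third term, the first
factor vanishes for $\xi>t_{l-1}$ and the second for $\xi\le t_{l-1}$. Hence
\begin{equation}\label{eqn-band}
C_jg_i\in\G_{i+m}\qquad\text{if } i+m\le j .
\end{equation}

\medskip\noindent
\emph{Part (c).} Let $i\le j-m-2$, so that $t_i\le q^2Q^2t_{j-1}$, and take $v=g_i$. The
first two terms vanish in both $\Phi_j$ and $\Phi_{j-1}$, and the third integrand
vanishes for $\xi>q^2t_{j-1}$. Therefore $\Phi_j(g_i,w)=\Phi_{j-1}(g_i,w)$ for
$w\in\G_{j-1}$. Together with \eqref{eqn-band}, this gives $C_jg_i=C_{j-1}g_i$. The
symmetric matrix $C_j-C_{j-1}$ also vanishes on $\G_j^\perp$, so the sequence has
width $m+1$.

\medskip\noindent
\emph{Part (b).} We reach $C_k$ through different intermediate matrices. For
$1\le j\le k$, define $R_j:\G_j\to\G_k$ by
\[
R_jv=v-(g_j^Tv)(u_k-u_j).
\]
By \eqref{eqn-basic}, this map is injective, fixes every vector of $\G_{j-1}$, and
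sends $u_j$ to $u_k$. Let $B_0=I$, and let $B_j$ be the symmetric matrix that equals
the identity on $\G_j^\perp$ and satisfies
\[
v^TB_jw=(R_jv)^TC_k(R_jw),\qquad v,w\in\G_j .
\]
Then $B_j\succ0$ and $B_k=C_k$. For $v\in\G_{j-1}$, we have $v^TB_ju_j=v^TC_ku_k=0$, so
the sequence is admissible. If $i\le j-m$, then $C_kg_i\in\G_j$ by \eqref{eqn-band},
so $C_kg_i$ is orthogonal to $u_k-u_j$. It follows that $B_jg_i=C_kg_i$. Consequently,
$B_j-B_{j-1}$ vanishes on $g_i$ for $i\le j-m-1$, as well as on $\G_j^\perp$, and the
sequence has width $m$.
\end{proof}

The case $m=1$ gives the last two rows of the table in the introduction.

\begin{corollary}\label{cor-rank1}
Let $0<q<1$ and $\chi=(1+q)/(1-q)$. Over all problems and all $k$ with
$\sigma_1,\dots,\sigma_k\le q$, the supremum of $K_k$ is $\chi^2$. Each such problem
has a rank-one sequence, not required to be positive definite, with
$\cond(B_j)\le\chi+1$ for $j\le k$. This last bound cannot be replaced by a number
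smaller than $(\chi+1/\chi)/2$.
\end{corollary}

\begin{proof}
For $m=1$, the first case of \eqref{eqn-mubar} applies, and $\Gamma_1(q)=\chi^2$. The
first claim follows from Propositions~\ref{prop-opt} and~\ref{prop-main}. The
second follows from Proposition~\ref{prop-rules}(b) with $K=\chi^2$. In
Example~\ref{ex-model}, we have $t_0/t_k\ge(1-q^2)q^{2k}$. If a bound $\kappa$ can be
met there for every $k$, then Lemma~\ref{lem-cheb} gives
$q^2\le(\kappa-1)/(\kappa+1)$ in the limit. This means that
$\kappa\ge(1+q^2)/(1-q^2)=(\chi+1/\chi)/2$.
\end{proof}

To see how $\Gamma_m(q)$ depends on $m$, write $q=\exp(-\phi)$. Then
\eqref{eqn-mubar} becomes
\[
\Gamma_m(q)=\coth^2\frac{m\phi}2\ \text{ if }\cosh2m\phi\le\exp(2\phi),\qquad
\bar\mu=q\left(1-\frac{\sinh^2\phi}{\sinh^2m\phi}\right)^{-1/2}\text{ otherwise}.
\]
In both cases $\bar\mu>q$. Hence $\Gamma_m(q)>\chi$ for every finite $m$, while
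$\Gamma_m(q)\to\chi$ as $m\to\infty$. As $q\to1$, we have $\phi\sim2/\chi$, so that
$\Gamma_m(q)\sim\chi^2/m^2$ for fixed $m$. If instead $m^2/\chi\to s\in(0,\infty)$,
expansion of the two formulas gives
\[
\frac{\Gamma_m(q)}{\chi}\to
\begin{cases}1/s&\text{if } s\le1/2,\\ 4s/(4s-1)&\text{if } s\ge1/2.\end{cases}
\]

\begin{example}
Let $q=99/101$, so that $\chi=100$. The first case of \eqref{eqn-mubar} applies for
$m\le7$. To three significant digits, the values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$m$&1&2&5&7&10&20\\\hline
$\Gamma_m(q)$&10000&2500&401&205&133&106
\end{tabular}
\end{center}
On Example~\ref{ex-model}, $\cond(H)\le10000$. For large $k$, every positive definite
matrix generated by \eqref{eqn-FO} is thus at least nearly as ill-conditioned as
$H$. On the same problem, the indefinite rank-one matrices of
Proposition~\ref{prop-rules}(b) with $K=10000$ have condition number at most $101$.
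\end{example}

\section{Preconditioning}\label{sec-precond}

Suppose that $B_0=M=FF^T$, with $F$ nonsingular, and that QN is to reproduce CG
with preconditioner $M$. In the variables $F^Tx$, the gradients are $F^{-1}g_j$ and
the quasi-Newton matrices are $F^{-1}B_jF^{-T}$, starting from the identity. This
change of variables preserves positive definiteness, the rank and width of the
updates, and the form of \eqref{eqn-FO}.

Our bounds therefore hold for $\cond(F^{-1}B_jF^{-T})$, with $\norm{g_i}^2$ replaced
by $g_i^TM^{-1}g_i$ in $t_j$, $\sigma_j$ and $\hat\gamma_j$, and with $\mu_j$ computed
from \eqref{eqn-offdiag}. The worst-case lower bounds are obtained from
$H=FLL^TF^T$ and $c=-Fe_0$.

\section{Conclusion}\label{sec-conclusion}

We have determined how well conditioned the positive definite rank-one matrices
of Forsgren and Odland can be. The optimum on a given problem is $K_k$, and the
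fixed choice $\delta_k=2$ comes within one of it. When the sines $\sigma_j$ are at
most $q$, the worst case is $\chi^2$. It falls to order $\chi$ if either indefinite
matrices or unrestricted rank-two updates are allowed. For updates formed from
the $m+1$ latest gradients, the worst case over positive definite sequences is
$\Gamma_m(q)$.

Two finer questions are left open. The first is the exact constant in the
indefinite case of Corollary~\ref{cor-rank1}. The second concerns $m\ge2$, where
Proposition~\ref{prop-main}(b) controls only the matrix at a prescribed
iteration. If all matrices of a sequence of width $m$ are to be controlled, parts
(a) and (c) place the worst case between $\Gamma_m(q)$ and $\Gamma_{m-1}(q)$, and we
have not found its exact value.

All results concern quadratic functions in exact arithmetic, where the methods
compared have the same iterates. We have not analyzed how the differences in
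conditioning affect the iterates computed in floating point.

\end{document}
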